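# An Approximate Kron Reduction of Nearly Linear Size for Lossless Networks with Constant Power Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study lossless power networks with constant voltage magnitudes, $k$ generators, and any number of fixed constant power loads. Suppose that the line angles respect a fixed limit below $\pi/2$, and that the generator angle differences stay within a fixed distance of their equilibrium values. For every fixed accuracy, we replace the loads by $k(1+\log k)^{O(1)}$ polynomial couplings, each involving a bounded number of generators. The couplings reproduce the nonlinear generator powers, in a relative energy norm, on this entire operating region. The bound does not depend on the number of loads, the topology, or the reactances, and it is optimal up to the logarithmic factor. The reduced model is an explicit port-Hamiltonian system. For small enough error it follows every closed-loop trajectory that stays inside the region with a margin, uniformly in time.

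## I. Introduction

A structure preserving model of a power network combines swing equations at the generators with algebraic equations at the loads [1]. If these equations are linear, Kron reduction eliminates the loads and leaves a network on the $k$ generators [2]. Spectral sparsification then leaves $O(k/\varepsilon^2)$ lines, at the price of a relative error $\varepsilon$ [3]. Thus the size of a linear model is governed by the generators alone.

For sinusoidal power flows and constant power loads, Monshizadeh, De Persis, van der Schaft and Scherpen [4] obtained an exact ordinary differential equation by means of their projected incidence matrix. That model retains the angle of every line, and evaluating it requires solving a state-dependent linear system over all the loads. It leaves open whether the nonlinear network, like the linear one, has a small model.

Later work points to obstacles. Van der Schaft, Besselink and Huijzer [5] obtain exact nonlinear Kron reductions when the reduced graph is acyclic or an integrability condition holds. Gas networks [6], and nonlinear power-law networks in general [7], have no exact equivalents of bounded size in their own class, even with three terminals. Among approximate methods, Ward and REI equivalents are exact at a base case, and reductions based on holomorphic embedding are exact along a prescribed line of operating points [8]. The power flow expansions of [9] have a guaranteed convergence domain that depends on the norm of a projection matrix of the full graph. We know of no earlier reduction of the model in [4] with arbitrarily small uniform error and size polynomial in $k$ alone.

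In this paper we give a reduction of nearly linear size. We work with lossless lines, constant voltage magnitudes and fixed loads. The operating region is defined by a line angle limit $\alpha<\pi/2$ and a bound $R$ on the deviations of generator angle differences.

On the part of this region that can be reached from the equilibrium along a segment, relative error $\varepsilon$ is achieved with

$$k\,(1+\log k)^{O(\log(1/\varepsilon))}$$

couplings, each involving $O(\log(1/\varepsilon))$ generators. The implied constants depend only on $\alpha$ and $R$, and this order of interaction is optimal. On the entire region the same upper bounds hold with $\log(1/\varepsilon)$ replaced by a power of it. If negative reactances are allowed, then at fixed accuracy the model can also be realized by a network of nearly linear size, made of sinusoidal lines and constant power loads.

The main tool is a maximum principle for load flow solutions with values in a uniformly convex algebra. For complex values, it gives a radius of analyticity that is independent of the network. For values in an algebra of power series, it shows that the higher-order couplings, taken in absolute value, are dominated by the linear Kron reduction.

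Several ideas come from elsewhere. The maximum principle follows the treatment of harmonic maps with small range [10]. Its use in $\ell^p$ is inspired by Markov cotype [11], and its role resembles that of electrical flow localization [12]. We also use the polynomial norms of [13], summation by conformal mapping as in [14], and the chaining method for sampling [15], [16].

Section II introduces the model and the approximation problem. Section III expands the reduced potential and bounds its terms. Section IV constructs the sparse model and establishes the lower bounds. Section V treats closed-loop trajectories, and Section VI concludes.

## II. Power Network

Let $\mathcal G$ be a connected undirected graph with buses $\mathcal V=\mathcal V_G\cup\mathcal V_L$, where $|\mathcal V_G|=k\ge2$. Partition its incidence matrix as $B=\operatorname{col}(B_G,B_L)$. The model of [4] is

$$
\begin{aligned}
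M\ddot\theta_G&=-A\dot\theta_G-B_G\Gamma\sin(B^T\theta)+u,\\
0&=-B_L\Gamma\sin(B^T\theta)+p^*.
\end{aligned}\tag{1}
$$

The matrices $M$, $A$ and $\Gamma=\operatorname{diag}(\gamma_{ij})$ are diagonal and positive definite, and $p^*$ is constant. Fix $\alpha\in(0,\pi/2)$ and $R\ge2$.

**Assumption 1.** System (1) has an equilibrium $\bar\theta$, with input $\bar u$, such that $\|B^T\bar\theta\|_\infty\le\alpha$.

Throughout, $0<\varepsilon\le1/10$ and $\beta=1+\log k$. The letter $C$ denotes positive constants that depend at most on $\alpha$ and $R$ and may change between occurrences. We write $\operatorname{osc}x=\max_ax_a-\min_ax_a$.

Put $z=\theta-\bar\theta$, $x=z_G$, and

$$f_{ij}(\xi)=\gamma_{ij}\big[\sin(\bar\theta_i-\bar\theta_j+\xi)-\sin(\bar\theta_i-\bar\theta_j)\big].\tag{2}$$

With sums running over neighbors, the load equations and the incremental generator powers are

$$\sum_jf_{ij}(z_i-z_j)=0\quad(i\in\mathcal V_L),\qquad P_a=\sum_jf_{aj}(z_a-z_j)\quad(a\in\mathcal V_G).\tag{3}$$

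The *secure region* $\mathcal S$ consists of those $x$ with $\operatorname{osc}x\le R$ for which the load equations have a solution satisfying $z_G=x$ and $\|B^T(\bar\theta+z)\|_\infty\le\alpha$. This solution is unique by strict convexity of the network energy, and it is continuous in $x$ by compactness. We also use

$$\mathcal S_0=\{x:\ tx\in\mathcal S\text{ for all }t\in[0,1]\}.$$

This set contains every $x$ with $\operatorname{osc}x\le\alpha-\|B^T\bar\theta\|_\infty$. To see this, extend the laws (2) monotonically beyond the angle limit and apply the scalar maximum principle.

On $\mathcal S$, system (1) reads

$$M\ddot x+A\dot x+P(x)=u-\bar u,\tag{4}$$

where $P=\nabla U$ and $U(x)=\sum_{\{i,j\}}\int_0^{z_i-z_j}f_{ij}$. The potential $U$ is invariant under $x\mapsto x+t\mathbf 1$. Its Hessian $L(x)$ is the Kron reduction of the Laplacian with weights $f'_{ij}(z_i-z_j)$; see [5]. Set

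$$L=L(0),\qquad\|v\|_L^2=v^TLv,\qquad\|y\|_*=\sup_{\|v\|_L\le1}y^Tv.$$

Let $h^a$ be the harmonic extension of the $a$th unit vector for the weights $c_{ij}=f'_{ij}(0)$. Then $h^a\ge0$ and $\sum_ah^a=\mathbf1$. The extension $\sum_av_ah^a$ of $v$ has Dirichlet energy $\|v\|_L^2$, the least among all extensions. In particular, Kron reduction is monotone in the edge weights.

**Definition 1.** A *coupling of order* $s\ge2$ is a real multiple of a product $\prod_{l=1}^s(x_{a_l}-x_{b_l})$ that involves at most $s$ generators. A sum $\tilde U$ of $N$ couplings of order at most $r$ is an *$\varepsilon$-equivalent on* $\mathcal X$, of size $N$ and order $r$, if

$$\|\nabla\tilde U(x)-P(x)\|_*\le\varepsilon\|x\|_L\qquad\text{for all }x\in\mathcal X.\tag{5}$$

On $\mathcal S$ we have $x^TP(x)\ge\cos\alpha\,\|x\|_L^2$, so (5) bounds the relative error in the generator powers. Our goal is to find equivalents of small size and order.

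## III. Expansion of the Reduced Potential

This section does not use the particular form (2). We allow any entire functions $f_{ij}$ that are real on $\mathbb R$ and satisfy $f_{ij}(0)=0$, $c_{ij}>0$ and $f_{ji}(\xi)=-f_{ij}(-\xi)$. The objects $P$, $U$ and $L(x)$ are defined as before.

Write $U=\sum_{s\ge2}U_s$ for the Taylor expansion at the origin into homogeneous parts. It can be computed from the projected incidence matrix of [4],

$$B_S=B_G\big(I-\Gamma'B_L^T(B_L\Gamma'B_L^T)^{-1}B_L\big),\qquad\Gamma'=\operatorname{diag}(c_{ij}).$$

Indeed, with $\xi=B^Tz$ and $q(\xi)=f(\xi)-\Gamma'\xi$, equations (3) give

$$\xi=B_S^Tx-B_L^T(B_L\Gamma'B_L^T)^{-1}B_Lq(\xi),\qquad P=Lx+B_Sq(\xi).\tag{6}$$

Since $q$ vanishes to second order, (6) determines the expansion degree by degree. We need bounds on it that do not involve the eliminated network.

**Definition 2.** Let $\kappa\ge1\ge\sigma>0$. A real solution $z$ of the load equations is *$(\kappa,\sigma)$-regular* if, on every edge and with $\xi=z_i-z_j$,

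$$f'_{ij}(\xi)\ge c_{ij}/\kappa,\qquad|f'_{ij}(\xi+\zeta)|\le\kappa c_{ij}\quad\text{for all complex }|\zeta|\le\sigma.$$

We write $K=2\kappa^2/\sigma$.

### A. A maximum principle

Fix a regular solution, and put $g_{ij}(\zeta)=f_{ij}(\xi+\zeta)-f_{ij}(\xi)$ and $d_{ij}=g'_{ij}(0)$. By Cauchy's estimates, in any algebra with a submultiplicative norm,

$$\|g'_{ij}(\zeta)-d_{ij}\|\le Kd_{ij}\|\zeta\|,\qquad\|g_{ij}(\zeta)-d_{ij}\zeta\|\le Kd_{ij}\|\zeta\|^2\tag{7}$$

whenever $\|\zeta\|\le\sigma/2$. For a function $y$ on the buses, define

$$\Delta_iy=\sum_jd_{ij}(y_j-y_i),\qquad E_i(y)=\sum_jd_{ij}\|y_j-y_i\|^2.$$

Call a norm *$\nu$-convex*, where $\nu\ge1$, if for every $y$ there is a real-linear functional $J_y$ of norm at most $\|y\|$ such that

$$\|y'\|^2\ge\|y\|^2+2J_y(y'-y)+\nu^{-1}\|y'-y\|^2\quad\text{for all }y'.\tag{8}$$

The modulus on $\mathbb C$ is $1$-convex. For $1<p\le2$, the $\ell^p$ norm is $(p-1)^{-1}$-convex [17].

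**Lemma 3.** *Let $\mathcal A$ be a finite-dimensional commutative unital algebra with a submultiplicative $\nu$-convex norm. Let $y:\mathcal V\to\mathcal A$ satisfy $\sum_jg_{ij}(y_i-y_j)=0$ at every load.*

*(i) If $\max_i\|y_i\|\le1/(4\nu K)$, then*

$$\Delta_i\|y\|^2\ge E_i(y)/(2\nu)\qquad(i\in\mathcal V_L).\tag{9}$$

*In particular, $\max_i\|y_i\|$ is attained at a generator.*

*(ii) Let the fixed solution be $z=0$, and let $\max_i\|y_i\|\le\delta:=1/(256\nu^2K)$. Let $\psi$ take values in an $\mathcal A$-module with a $\nu$-convex norm satisfying $\|a\psi\|\le\|a\|\|\psi\|$. Suppose that $\sum_jg'_{ij}(y_i-y_j)(\psi_i-\psi_j)=0$ at every load, and that $\psi_o=0$ at some generator $o$. Then*

$$\sum_{i\in\mathcal V}h^o_i\big[E_i(\psi)+K^2\|\psi_i\|^2E_i(y)\big]\le4\nu\sum_{b\in\mathcal V_G}|L_{bo}|\,\|\psi_b\|^2.\tag{10}$$

**Proof.** At a load, (7) gives $\|\Delta_iy\|\le KE_i(y)$. Summing (8) over the neighbors gives

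$$\Delta_i\|y\|^2\ge(\nu^{-1}-2K\|y_i\|)E_i(y).$$

This proves (9), and the scalar maximum principle completes (i).

For (ii), put $m=1+(K/\delta)\|y\|^2$, so that $1\le m\le2$, and put $F=m\|\psi\|^2$. At a load $i$, abbreviate $X=\|\psi_i\|E_i(y)^{1/2}$ and $Y=E_i(\psi)^{1/2}$. The product rule is

$$\Delta_iF=m_i\Delta_i\|\psi\|^2+\|\psi_i\|^2\Delta_im+\sum_jd_{ij}(m_j-m_i)\big(\|\psi_j\|^2-\|\psi_i\|^2\big).$$

By (7), $\|\Delta_i\psi\|\le KE_i(y)^{1/2}Y$. Hence (8) bounds the first term below by $Y^2/\nu-4KXY$. By (9), the second term is at least $128\nu K^2X^2$. For the third term we use

$$|m_j-m_i|\le\min\{2K\|y_j-y_i\|,\ K\delta\},$$

$$\big|\|\psi_j\|^2-\|\psi_i\|^2\big|\le2\|\psi_i\|\|\psi_j-\psi_i\|+\|\psi_j-\psi_i\|^2,$$

which bound it below by $-4KXY-K\delta Y^2$. Now $K\delta\le1/(4\nu)$ and $8KXY\le Y^2/(4\nu)+64\nu K^2X^2$. Therefore

$$\Delta_iF\ge(Y^2+K^2X^2)/(2\nu).$$

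This inequality also holds at $i=o$, where $X=0$ and $\Delta_oF\ge Y^2$. At all other generators $h^o$ vanishes. Since $F_o=0$, Green's identity gives

$$\sum_ih^o_i\Delta_iF=\sum_iF_i\Delta_ih^o=\sum_{b\ne o}|L_{bo}|F_b,$$

and (10) follows. ∎

### B. Approximation by a polynomial of bounded degree

We first apply Lemma 3 with $\mathcal A=\mathbb C$.

**Proposition 4.** *Let $\mathcal X\subseteq\{\operatorname{osc}x\le R\}$ be star-shaped about the origin. Suppose that the load equations have $(\kappa,\sigma)$-regular solutions $z(x)$, continuous in $x\in\mathcal X$, with $z(0)=0$.*

*(i) Around each $x\in\mathcal X$, the matrix $L(x+w)$ extends holomorphically to $\|w\|_\infty<1/(8K)$. There, $|v^TL(x+w)v|\le3\kappa\|v\|_L^2$ for all real $v$.*

*(ii) There are $r\le e^{CK}\log(1/\varepsilon)$ and $\mu_2,\dots,\mu_r\in[0,1]$, with $\mu_2=1$, such that $U^\flat=\sum_{s=2}^r\mu_sU_s$ satisfies*

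$$\big|v^T\big(\nabla^2U^\flat(x)-L(x)\big)v\big|\le\varepsilon\|v\|_L^2\qquad(x\in\mathcal X,\ v\in\mathbb R^k).\tag{11}$$

**Proof.** Center the laws at $z(x)$. Let $\mathcal Z$ be the set of complex solutions $y$ with $\|y\|_\infty<1/(4K)$ and $\|y_G\|_\infty<1/(8K)$. Lemma 3(i) gives $\|y\|_\infty=\|y_G\|_\infty$ on $\mathcal Z$. Hence the projection $y\mapsto y_G$ from $\mathcal Z$ to the polydisc is proper.

By (7), the complex weights $g'_{ij}=g'_{ij}(y_i-y_j)$ satisfy $|g'_{ij}-d_{ij}|\le d_{ij}/4$. The load Jacobian therefore has positive definite Hermitian part and is invertible. So the projection is a proper local biholomorphism, and hence a covering. As the polydisc is simply connected, the sheet through $y=0$ gives the extension.

Let $\varphi$ solve the linearized load equations with generator values $v$. For every extension $\chi$ of $v$,

$$v^TL(x+w)v=\sum_{\{i,j\}}g'_{ij}(\varphi_i-\varphi_j)(\chi_i-\chi_j).$$

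Put $D=\sum_{\{i,j\}}d_{ij}|\varphi_i-\varphi_j|^2$. Take for $\chi$ first the complex conjugate of $\varphi$, and then the harmonic extension for the weights $d_{ij}$. This gives

$$\tfrac34D\le|v^TL(x+w)v|\le\tfrac54\big(D\,v^TL(x)v\big)^{1/2}.$$

Since $L(x)\preceq\kappa L$, statement (i) follows.

For (ii), put $\lambda=1/(16KR)$ and $F(t)=v^TL(tx)v$. By shift invariance we may assume $\|x\|_\infty\le R$. The extensions in (i) agree with the given solutions along $t\in[0,1]$, by continuity and local uniqueness. They therefore define $F$ holomorphically within distance $2\lambda$ of $[0,1]$, where $|F|\le3\kappa\|v\|_L^2$. Define

$$\vartheta(w)=-\lambda\log(1-w),\qquad w_0=1-e^{-1/\lambda},\qquad w_1=1-e^{-1-1/\lambda}.$$

For $|w|\le w_1$ we have $-\lambda\le\operatorname{Re}\vartheta\le1+\lambda$ and $|\operatorname{Im}\vartheta|\le\pi\lambda/2$. Thus $F\circ\vartheta$ is defined on this disc. Also $\vartheta(w_0)=1$ and $1-w_0/w_1\ge e^{-1/\lambda}/2$.

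By Cauchy's estimates, for some $r\le e^{CK}\log(1/\varepsilon)$ the Taylor polynomial of $F\circ\vartheta$ of degree $r-2$, evaluated at $w_0$, is within $\varepsilon\|v\|_L^2$ of $F(1)$. Its value is $\sum_{s=2}^r\mu_sv^T\nabla^2U_s(x)v$, where $\mu_s$ is the corresponding truncation of $\vartheta^{s-2}$ at $w_0$. Since $\vartheta$ has nonnegative Taylor coefficients, $0\le\mu_s\le1$. ∎

### C. A decomposition into couplings

The polynomial $U^\flat$ may have on the order of $k^r$ terms. The next result will allow us to discard most of them.

Let $\Phi_t$ denote a coupling with coefficient $\pm1$, and let $S_t$ be the set of generators it involves. Define

$$|v|_t^2=\sum_{\{a,b\}\subseteq S_t}(v_a-v_b)^2.$$

**Proposition 5.** *Suppose that $z=0$ is $(\kappa,\sigma)$-regular. For every $s\ge2$ there is a decomposition $U_s=\sum_tw_t\Phi_t$ into at most $k^s$ couplings of order $s$, with $w_t\ge0$ and*

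$$\sum_tw_t|v|_t^2\le\Lambda\|v\|_L^2\quad\text{for all }v,\qquad\Lambda=(CK\beta^2)^s.\tag{12}$$

**Proof.** *Step 1: an algebra of power series.* Let $p=1+1/\beta$, $\delta=1/(256\beta^2K)$ and $\rho_0=\delta/32$. For a real homogeneous polynomial $F_n$ in $x$, let $[F_n]$ be the $\ell^p$ norm of its symmetric coefficient tensor. Symmetrization is a contraction, so $[F_nG_m]\le[F_n][G_m]$. For a formal series $F=\sum_nF_n$, put

$$\|F\|=8\Big(\sum_{n\ge0}\big((n+1)^2\rho_0^n[F_n]\big)^p\Big)^{1/p}.$$

This is the norm of a subspace of $\ell^p$, so it is $\beta$-convex. It is submultiplicative by Young's convolution inequality, since $(n+m+1)^2\le2(n+1)^2+2(m+1)^2$ and $\sum_n(n+1)^{-2}\le2$. Note that $\|1\|=8$ and $\|x_a\|=\delta$. We apply Lemma 3 to the truncations at an arbitrary degree, and pass to the full series by monotone convergence.

Regard $z_i(x)$ as its Taylor series at the origin. In a fixed truncation, let $\rho_0$ increase from $0$ to $\delta/32$. The quantity $\max_i\|z_i\|$ starts at zero and varies continuously. By Lemma 3(i), it never lies in $(\delta,1/(4\beta K)]$. Hence $\|z_i\|\le\delta$ for every bus $i$.

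Put $\rho=\rho_0/e$. Let $|F|_\rho$ be the sum of the absolute values of the coefficients of $F$, with those of degree $n$ weighted by $\rho^n$. This norm is also submultiplicative. By Hölder's inequality, the absolute coefficients of $F_n$ sum to at most $k^{n/(\beta+1)}[F_n]\le e^n[F_n]$. Summing over $n$, with the Cauchy–Schwarz inequality for the second bound, gives

$$|F|_\rho\le\|F\|,\qquad\sum_b|\partial F/\partial x_b|_\rho\le\|F\|/\rho.\tag{13}$$

*Step 2: the entries of $L(x)$.* We claim that

$$\sum_{a,b}|L_{ab}(x)|_\rho(v_a-v_b)^2\le C\beta^{5/2}\|v\|_L^2.\tag{14}$$

Let $\varphi^a=\partial z/\partial x_a$ and $c_{ij}(x)=f'_{ij}(z_i-z_j)$. By (7), $|c_{ij}(x)|_\rho\le2c_{ij}$. For $a\ne b$, consider

$$I^{ab}_{ij}=c_{ij}(x)\big[\varphi^a_i(\varphi^b_i-\varphi^b_j)-\varphi^b_i(\varphi^a_i-\varphi^a_j)\big].$$

This expression is antisymmetric in $i$ and $j$. Its divergence $\sum_jI^{ab}_{ij}$ equals $L_{ab}(x)$ at $a$, equals $-L_{ab}(x)$ at $b$, and vanishes elsewhere. With $\chi=\sum_av_ah^a$, we obtain

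$$(v_a-v_b)L_{ab}(x)=\tfrac12\sum_{i,j}(\chi_i-\chi_j)I^{ab}_{ij}.$$

The left side of (14) is therefore at most $2\sum_{i,j}c_{ij}|\chi_i-\chi_j|Z_{ij}$, where

$$Z_{ij}=\sum_{a,b}|v_a-v_b|\,|\varphi^a_i|_\rho\,|\varphi^b_i-\varphi^b_j|_\rho.$$

For each generator $o$, let $\psi^o=(|v_b-v_o|\varphi^b)_{b\in\mathcal V_G}$. Give such $k$-tuples the $\ell^p$ sum of the norms of their components. The $\ell^1$ sum exceeds this by a factor of at most $e$. Insert into $Z_{ij}$ the inequality

$$|v_a-v_b|\le\sum_oh^o_i\big(|v_a-v_o|+|v_b-v_o|\big),$$

and apply (13). The result is

$$
\begin{aligned}
Z_{ij}&\le\frac e\rho\sum_oh^o_i\big(\|\psi^o_i\|\|z_i-z_j\|+\delta\|\psi^o_i-\psi^o_j\|\big)\\
&\le C\beta^2\sum_oh^o_i\big(K\|\psi^o_i\|\|z_i-z_j\|+\|\psi^o_i-\psi^o_j\|\big).
\end{aligned}
$$

Each $\psi^o$ satisfies the hypotheses of Lemma 3(ii), and $\|\psi^o_b\|=8|v_b-v_o|$ at a generator $b$. Apply the Cauchy–Schwarz inequality with weights $c_{ij}h^o_i$, and then (10). This bounds the left side of (14) by

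$$C\beta^2\|v\|_L\Big(\beta\sum_{o,b}|L_{bo}|(v_b-v_o)^2\Big)^{1/2}.$$

The last sum equals $2\|v\|_L^2$, which proves (14).

*Step 3: the decomposition.* Write $U_s=\sum T_{a_1\dots a_s}x_{a_1}\cdots x_{a_s}$ with $T$ symmetric. By shift invariance, the sum of $T$ over any one index is zero. Consequently,

$$U_s=-\tfrac12\sum T_{a_1\dots a_s}(x_{a_1}-x_{a_2})^2\prod_{l=3}^s(x_{a_l}-x_{a_1}).$$

Indeed, after expanding the product, every monomial that omits an index sums to zero, and $x_{a_1}\cdots x_{a_s}$ has coefficient $-2$.

Take the nonzero terms as the couplings, with weights $|T_{a_1\dots a_s}|/2$. By symmetry,

$$\sum_tw_t|v|_t^2\le s(s-1)\sum|T_{a_1\dots a_s}|(v_{a_1}-v_{a_2})^2.$$

The right side is $\rho^{2-s}$ times the contribution of degree $s-2$ to the left side of (14). Since $1/\rho\le CK\beta^2$, this proves (12). ∎

## IV. Sparse Reduced Model

We return to the sinusoidal laws (2). Given an equivalent $\tilde U$, form the graph on $\mathcal V_G$ whose edges are the differences that occur in its couplings. It has at most $rN$ edges. Let $\tilde B$ be its incidence matrix, so that $\tilde U(x)=\mathcal H(\tilde B^Tx)$ for a polynomial $\mathcal H$ with at most $N$ monomials. Replacing $P$ by $\nabla\tilde U$ in (4) gives

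$$\dot{\tilde\eta}=\tilde B^T\omega,\qquad M\dot\omega=-A\omega-\tilde B\nabla\mathcal H(\tilde\eta)+u-\bar u.\tag{15}$$

This is a port-Hamiltonian system with a constant interconnection matrix and energy $\frac12\omega^TM\omega+\mathcal H(\tilde\eta)$. The main result bounds its size.

**Theorem 6.** *There is a constant $C=C(\alpha,R)$ such that the following hold for every network (1) satisfying Assumption 1 and every $\varepsilon\in(0,1/10]$.*

*(i) There is an $\varepsilon$-equivalent on $\mathcal S_0$ with*

$$r\le C\log(1/\varepsilon),\qquad N\le k\,(1+\log k)^{C\log(1/\varepsilon)}.$$

*(ii) There is an $\varepsilon$-equivalent on the entire secure region $\mathcal S$ with*

$$r\le(\log(1/\varepsilon))^C,\qquad N\le k\,(1+\log k)^{(\log(1/\varepsilon))^C}.$$

*(iii) If the size bound in (i) is multiplied by $k$, that equivalent can also be required to satisfy*

$$(1-\varepsilon)L(x)\preceq\nabla^2\tilde U(x)\preceq(1+\varepsilon)L(x)\qquad\text{for all }x\in\mathcal S_0.$$

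The proof is deferred until after two lemmas. The first removes couplings from the decomposition of Proposition 5.

**Lemma 7.** *Let $V=\sum_tw_t\Phi_t$ be a sum of at most $k^s$ couplings of order $s\ge3$, with $w_t\ge0$. Suppose that $\sum_tw_t|v|_t^2\le\Lambda\|v\|_L^2$ for all $v$, where $\Lambda\ge1$. Put*

$$H=s^2R^s,\qquad N_*=Cs\beta^3H^2\Lambda^2k/\varepsilon^2.$$

*Then $V$ has a nonnegative reweighting $\tilde V$ with at most $N_*$ terms such that*

$$\|\nabla(\tilde V-V)(x)\|_*\le\varepsilon\|x\|_L\qquad\text{whenever }\operatorname{osc}x\le R.$$

*With $kN_*$ terms, one can achieve $|v^T\nabla^2(\tilde V-V)(x)v|\le\varepsilon\|v\|_L^2$ on the same set. In both cases the new weights satisfy the hypothesis with $2\Lambda$.*

**Proof.** We repeatedly remove a quarter of the terms. Suppose that $N>N_*$ terms remain and that their weights satisfy the hypothesis with $2\Lambda$.

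Let $\operatorname{tr}_t$ be the trace of the form $|\cdot|_t^2$ on the Euclidean space $(\mathbb R^k/\mathbb R\mathbf1,\|\cdot\|_L)$. Then $\sum_tw_t\operatorname{tr}_t\le2\Lambda k$, so at least $N/2$ terms satisfy

$$w_t\operatorname{tr}_t\le\tau:=4\Lambda k/N.$$

Replace their weights by $(1+\sigma_t)w_t$, where the $\sigma_t$ are independent uniform signs. Below, $t$ ranges over these terms.

*A uniform estimate.* For pairs $y=(x,v)$, put $\|y\|^2=\|x\|_L^2+\|v\|_L^2$ and $|y|_t^2=|x|_t^2+|v|_t^2$. Let the functions $F_t$ be defined on a subset of $\{\|y\|\le2\}$ that contains the origin, and suppose that

$$F_t(0)=0,\qquad|F_t(y)-F_t(y')|\le(|y|_t+|y'|_t)\,|y-y'|_t.\tag{16}$$

We claim that, with probability at least $1-2e^{-u^2}$,

$$\sup_y\Big|\sum_t\sigma_tw_tF_t(y)\Big|\le C\sqrt{\Lambda\tau}\,\big(\beta\sqrt{\log N}+u\big).\tag{17}$$

Put $\|y\|_\circ=\max_t\sqrt{w_t}\,|y|_t$, so that $\|y\|_\circ\le\sqrt\tau\|y\|$. By (16), the process in (17) has subgaussian increments for the metric $C\sqrt\Lambda\|y-y'\|_\circ$. For a standard Gaussian vector $g$, Gaussian concentration gives $\mathbb E\|g\|_\circ\le C\sqrt{\tau\log N}$.

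Let $\mathcal N(a)$ be the number of $\|\cdot\|_\circ$-balls of radius $a$ needed to cover $\{\|y\|\le2\}$. The dual Sudakov inequality [18] and the volume bound give, respectively,

$$\log\mathcal N(a)\le C(\mathbb E\|g\|_\circ/a)^2,\qquad\log\mathcal N(a)\le2k\log(1+C\sqrt\tau/a).$$

Using the second bound for $a<\sqrt\tau/k$ and the first otherwise, we get

$$\int_0^{4\sqrt\tau}\sqrt{\log\mathcal N(a)}\,da\le C\beta\sqrt{\tau\log N}.$$

Dudley's inequality [19, Thm. 8.1.6] states that, with the probability above, the oscillation of a subgaussian process is at most a constant times the sum of its entropy integral and $u$ times the diameter. This proves (17).

*Gradients.* First apply (17) to $F_t=|v|_t^2$, which controls the change in the hypothesis. Next, note that $\nabla\Phi_t(0)=0$ and

$$|v^T\nabla^2\Phi_t(x)v'|\le H|v|_t|v'|_t\qquad(\operatorname{osc}x\le R).$$

Hence, for each $\lambda\in2^{\mathbb Z}$, condition (16) holds for

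$$F_t(x,v)=\frac{v^T\nabla\Phi_t(\lambda x)}{H\lambda},\qquad\|x\|_L,\|v\|_L\le1,\quad\operatorname{osc}(\lambda x)\le R.$$

Only finitely many scales $\lambda$ need a probabilistic estimate. Let $\varrho_t=\max_{\|v\|_L\le1}|v|_t$, so that $w_t\varrho_t^2\le\tau$. Since $s\ge3$, we have $|v^T\nabla\Phi_t(x)|\le H|v|_t\min\{|x|_t^2,1\}$ for $\operatorname{osc}x\le R$. Therefore

$$w_t|F_t|\le\tau\min\{\lambda\varrho_t,\ (\lambda\varrho_t)^{-1}\}.$$

If no $\lambda\varrho_t$ lies in $[1/N,N]$, the sum in (17) is at most $\tau$ for every choice of signs. At most $3N^2$ scales remain. A union bound with $u=C\sqrt{\log N}$ gives signs that work for all of them, and for $F_t=|v|_t^2$.

At a point $x$ with $\|x\|_L>0$, use the scale with $\lambda/2<\|x\|_L\le\lambda$. The gradient there changes by at most $e_N\|x\|_L$, where

$$e_N=CH\Lambda\sqrt{s\beta^3k/N}$$

and we have used $\log N\le s\beta$. The form $\sum_tw_t|v|_t^2$ changes by at most $e_N\|v\|_L^2$.

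*Hessians.* The form $v^T\nabla^2\Phi_t(x)v$ is the diagonal of an expression that is multilinear in $s-2$ copies of $x$ and obeys the same bound $H$. By shift invariance, each copy may be restricted to $[0,R]^k$, and by multilinearity to the vertices of this cube. Apply (17), after division by $H$, to each of the at most $2^{ks}$ choices of vertices, with $u=C\sqrt{ks}$. The Hessian form then changes by at most $\sqrt k\,e_N\|v\|_L^2$.

*Iteration.* Reversing all signs preserves these bounds, so we may assume that at least $N/4$ weights become zero. Repeat until $N\le N_*$, or until $N\le kN_*$ in the Hessian case. The errors are dominated by a geometric series with sum at most $\varepsilon$. In particular, the hypothesis holds with $2\Lambda$ at every step. ∎

The region $\mathcal S$ is not assumed to be star-shaped. To cover it, we modify the laws so that the load equations are solvable everywhere.

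**Lemma 8.** *There are laws $\hat f_{ij}$ that satisfy the hypotheses of Proposition 4 on all of $\{\operatorname{osc}x\le R\}$, with $K\le C\log\log(1/\varepsilon)$. Their reduced Laplacian $\hat L(x)$ and power map $\hat P$ satisfy*

$$C^{-1}L\preceq\hat L(x)\preceq CL,\qquad\big|v^T(\hat L(x)-\hat L(0))v\big|\le C\operatorname{osc}(x)\|v\|_L^2,\tag{18}$$

$$\|\hat P(x)-P(x)\|_*\le C\varepsilon\|x\|_L\qquad(x\in\mathcal S).\tag{19}$$

**Proof.** Put $\alpha_1=(\alpha+\pi/2)/2$, $\alpha_2=(\alpha_1+\pi/2)/2$ and $T=C\log\log(1/\varepsilon)$. Define

$$\varpi(\eta)=\exp\big(-e^{T(\alpha_1^2-\eta^2)}\big),\qquad G(\eta)=\varpi(\eta)+(1-\varpi(\eta))\cos\eta,$$

$$\hat f_{ij}(\xi)=\gamma_{ij}\int_0^\xi G(\bar\theta_i-\bar\theta_j+\zeta)\,d\zeta.$$

If the constant in $T$ is large enough, then $\varpi\le\varepsilon$ on $[-\alpha,\alpha]$ and $\varpi\ge3/4$ outside $[-\alpha_2,\alpha_2]$. Thus $\cos\alpha_2\le G\le1$ on $\mathbb R$, and $|G-\cos|\le\varepsilon$ on $[-\alpha,\alpha]$.

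By strong convexity, the new load equations have a unique real solution $\hat z(x)$, which is continuous in $x$. The scalar maximum principle gives $\operatorname{osc}\hat z\le\operatorname{osc}x$.

Let $\sigma=1/(2T(R+3))$. If $|\operatorname{Re}\eta|\le R+3$ and $|\operatorname{Im}\eta|\le\sigma$, then $|\operatorname{Im}(T\eta^2)|\le1$. The inner exponential then has positive real part, so $|\varpi|\le1$ and $|G|\le5$. Hence the solutions are $(5/\cos\alpha_2,\sigma)$-regular.

On $|\eta|\le(\alpha+\alpha_1)/2$, the derivative $G'$ is bounded independently of $T$. Since $G$ is bounded, $|G(\eta+\xi)-G(\eta)|\le C|\xi|$ for $|\eta|\le\alpha$ and all real $\xi$. Both bounds in (18) now follow from the monotonicity of Kron reduction.

For (19), let $\xi=B^Tz(x)$ and $\hat\xi=B^T\hat z(x)$, and write $\|\xi\|_\Gamma^2=\xi^T\Gamma\xi$. The load equations make both $f(\xi)$ and $\hat f(\hat\xi)$ orthogonal to $\hat\xi-\xi$. On each edge, $|\hat f_{ij}(\xi_{ij})-f_{ij}(\xi_{ij})|\le\varepsilon\gamma_{ij}|\xi_{ij}|$. Strong monotonicity therefore gives

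$$\cos\alpha_2\,\|\hat\xi-\xi\|_\Gamma\le\varepsilon\|\xi\|_\Gamma.$$

With $\chi_v=\sum_av_ah^a$, we also have

$$\cos\alpha\,\|\xi\|_\Gamma^2\le f(\xi)^T\xi=f(\xi)^TB^T\chi_x\le C\|\xi\|_\Gamma\|x\|_L.$$

Substituting these two bounds into $v^T(\hat P-P)=(\hat f(\hat\xi)-f(\xi))^TB^T\chi_v$ proves (19). ∎

**Proof of Theorem 6.** On $\mathcal S_0$, the solutions for the laws (2) are $(2/\cos\alpha,1)$-regular, so $K\le C$. Proposition 4, with error $\varepsilon/2$, gives a polynomial $U^\flat$ of degree $r\le C\log(1/\varepsilon)$. Integrating (11) along the segment from $0$ to $x$ yields $\|\nabla U^\flat(x)-P(x)\|_*\le\frac\varepsilon2\|x\|_L$.

For $3\le s\le r$, apply Proposition 5 and Lemma 7 to $\mu_sU_s$, with error $\varepsilon'=\varepsilon/(2r)$. For $U_2=\frac12x^TLx$, use the theorem of [3]: there is a Laplacian with $O(k/\varepsilon'^2)$ edges that lies between $(1-\varepsilon')L$ and $(1+\varepsilon')L$. The total size is

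$$N\le k\,(CK\beta)^{Cr}/\varepsilon^2.\tag{20}$$

Since $\beta>3/2$, constant factors can be absorbed into the exponent. This proves (i).

For (iii), use the Hessian part of Lemma 7 with $\varepsilon\cos\alpha$ in place of $\varepsilon$ throughout, and note that $L(x)\succeq\cos\alpha\,L$.

For (ii), apply the construction to the laws of Lemma 8. It produces $\tilde U$ with

$$\|\nabla\tilde U(x)-\hat P(x)\|_*\le C\varepsilon\|x\|_L\qquad(\operatorname{osc}x\le R).\tag{21}$$

Now $r\le e^{CK}\log(1/\varepsilon)\le(\log(1/\varepsilon))^C$, and (20) gives the size bound. Combine (19) with (21), and replace $\varepsilon$ by $\varepsilon/C$. ∎

**Remark 9.** The construction extends to monotone resistor networks of the kind studied in [5]. Suppose that $c_{ij}/\kappa\le f'_{ij}\le\kappa c_{ij}$ on $\mathbb R$, and that the functions $f'_{ij}/c_{ij}$ share a modulus of continuity. Convolve $f'_{ij}$ with a Gaussian whose width $\sigma$ is small enough to change it by at most $\varepsilon c_{ij}$. The resulting laws are entire, and all their real solutions are $(2\kappa^2,\sigma)$-regular. The proof of (19) applies with $c_{ij}$ in place of $\gamma_{ij}$. We obtain equivalents on $\{\operatorname{osc}x\le R\}$ of size $k\beta^{C'}$, where $C'$ depends only on $\kappa$, $R$, $\varepsilon$ and the modulus. □

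### A. Lower bounds

The powers of $k$ in Theorem 6 cannot be lowered, and the order in part (i) is optimal up to a constant factor.

**Proposition 10.**

*(i) If $\|B^T\bar\theta\|_\infty<\alpha$, every $\varepsilon$-equivalent on $\mathcal S_0$ has $N\ge(k-1)/(r-1)$.*

*(ii) For every $\varepsilon$ and all sufficiently large $k$, there is a network with one load for which every $\varepsilon$-equivalent on $\mathcal S_0$ has $r\ge C^{-1}\log(1/\varepsilon)$.*

*(iii) For even $k$ and $\varepsilon\le C^{-1}$, there is a network for which the Hessian bound of Theorem 6(iii) requires $N\ge k^2/(8r^2)$.*

**Proof.** (i) With fewer couplings, the sets $S_t$ do not connect all the generators. Let $v$ be the indicator of one component. Then $v^T\nabla\tilde U=0$ everywhere, whereas $v^TP(tv)=t\|v\|_L^2+O(t^2)$. This contradicts (5) for small $t$.

(ii) Take a star with unit weights, $\bar\theta=0$, and a zero load at its center. Then $[0,\alpha]^k\subseteq\mathcal S_0$, and on this cube $U(x)=k-|\sum_ae^{\mathrm ix_a}|$. If a fraction $(1+y)/2$ of the coordinates equal $\alpha$ and the others vanish, then

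$$U(x)/k=1-F(y^2),\qquad F(w)=\sqrt{\cos^2(\alpha/2)+w\sin^2(\alpha/2)}.$$

Integrating (5) gives $|\tilde U-U|\le\varepsilon k$ at these points. The average of $\tilde U$ over all permutations of the generators is there a polynomial in $y$ of degree at most $r$.

Suppose that order $r$ suffices for arbitrarily large $k$. Pass to a limit of these polynomials and take its even part. This gives a polynomial of degree less than $n=\lfloor r/2\rfloor+1$ that is within $\varepsilon$ of $F$ on $[0,1]$. Taking the $n$th finite difference with step $1/n$, we find

$$2^n\varepsilon\ge n^{-n}\min_{[0,1]}|F^{(n)}|\ge\frac{n!}{n^n}\Big|\binom{1/2}{n}\Big|\sin^{2n}(\alpha/2)\ge\Big(\frac{\sin^2(\alpha/2)}{4e}\Big)^n.$$

As $n\le r$, the claim follows.

(iii) Take the complete bipartite graph on $k=2n$ generators, with unit weights. Let $\bar\theta$ equal $\alpha$ on the first side and $0$ on the second. If $Nr^2<n^2/2$, some generator $a$ on the first side shares a coupling with fewer than $n/2$ generators on the second side.

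Raise the remaining angles on the second side from $0$ to $\alpha$. This path stays in $\mathcal S_0$ and does not change $\partial^2\tilde U/\partial x_a^2$. It multiplies $L_{aa}(x)$ by at least $(1+1/\cos\alpha)/2>1$, which contradicts the Hessian bound for small $\varepsilon$. ∎

The proof of (ii) also applies to sums of arbitrary functions of $r$ generators, because such functions are polynomials of degree at most $r$ on $\{0,\alpha\}^k$. In particular, no choice of pairwise nonlinear laws between the generators achieves arbitrary accuracy.

### B. Realization as a network

Couplings of higher order can be traded for a small number of auxiliary loads.

**Proposition 11.** *Under Assumption 1, there is a network of the form (1), with line weights of either sign, that has the same generators, the same $\bar\theta_G$ and $\bar u$, and at most $k\beta^{C'}$ buses and lines, where $C'=C'(\alpha,R,\varepsilon)$. Its load equations have a smooth solution branch through the equilibrium over $\{\operatorname{osc}x\le R\}$. On this branch its power map $P'$ satisfies $\|P'(x)-P(x)\|_*\le\varepsilon\|x\|_L$ for all $x\in\mathcal S$.*

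**Proof.** Constants in this proof may depend on $\alpha$, $R$ and $\varepsilon$. Take the $\varepsilon/2$-equivalent constructed for Theorem 6(ii). Its weights satisfy $\sum_tw_t|v|_t^2\le\beta^{O(1)}\|v\|_L^2$. It suffices to realize each $v^T\nabla\Phi_t(x)$ with error $O(\lambda)|x|_t|v|_t$, using $\lambda^{-O(1)}$ lines. We can then take $\lambda$ to be a suitable negative power of $\beta$ and connect the scaled pieces in parallel.

Replace each factor $\xi$ of $\Phi_t$ by $\sin(\lambda\xi)/\lambda$. The error is $O(\lambda^2)|x|_t|v|_t$. The new gradient vanishes at the origin. By the product formulas, it is a combination, with coefficients $O(\lambda^{-r})$, of $O(1)$ maps

$$x\mapsto b\,[\sin(b^Tx+\phi)-\sin\phi],\qquad\phi=\pm\pi/4.\tag{22}$$

Here $b$ is supported on $S_t$, $\mathbf1^Tb=0$ and $\|b\|_1=O(\lambda)$. Write $b=\pi^+-\pi^-$, where $\pi^\pm$ are strictly positive probability vectors on $S_t$.

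Introduce two hubs, labeled $+$ and $-$, with equilibrium angles $\phi$ and $0$. Join hub $\pm$ to each $a\in S_t$ by a path of $n$ lines, each of weight $n\pi^\pm_a$. Interpolate the equilibrium angles linearly along each path, taking $\bar\theta_a$ modulo $2\pi$. Join the hubs by a line of weight $1/n$, and choose the constant injections at the new buses to balance these angles.

Each path acts as a single law with slope $\pi_a^\pm(1+O(n^{-2}))$ on bounded intervals. For large $n$, the contraction principle gives a smooth solution in which the hub deviations are $(\pi^\pm)^Tx+O(|x|_t/n)$. Substituting this once more into the hub equations, we find that the incremental power at $a$ is

$$\sum_\pm\pi^\pm_a\big(x_a-(\pi^\pm)^Tx\big)+\frac{b_a}n\big[\sin(b^Tx+\phi)-\sin\phi\big]+O(|x|_t/n^2).$$

Add a second copy with negated weights and without the line between the hubs. This cancels the first sum. Multiplying all weights and injections by $n$ now realizes (22) with error $O(|x|_t/n)$, so $n=\lceil\lambda^{-r-1}\rceil$ suffices. Finally, one pendant constant power load at each generator restores $\bar u$. ∎

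## V. Analysis and Control of the Reduced Model

We compare (1) and (15) under the distributed averaging controller considered in [4]. Let $Q$ be a positive definite diagonal cost matrix, and let $L_C$ be the Laplacian of a connected undirected communication graph. Suppose that $\bar u$ is the optimal dispatch, that is, $Q\bar u\in\mathbb R\mathbf1$. In incremental variables, with $\omega=\dot x$, the controller is

$$\dot\zeta=-L_C\zeta-Q^{-1}\omega,\qquad u-\bar u=Q^{-1}\zeta.\tag{23}$$

Put $\Pi=I-\mathbf1\mathbf1^T/k$ and $X=(\Pi x,\omega,\zeta)$. Write $\tilde X$ for the corresponding state of the reduced closed loop, and $|\cdot|$ for the Euclidean norm.

**Theorem 12.** *Let (15) use the equivalent constructed for Theorem 6(ii), and let $X_0>0$. There are $\varepsilon_0,C_1,\mu>0$, depending only on $\alpha,R,M,A,Q,L_C,L$ and $X_0$, with the following property.*

*Let $\varepsilon\le\varepsilon_0$. Consider a solution of (1), (23) on $[0,t_1)$, where $t_1\le\infty$, such that*

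$$|X(0)|\le X_0,\qquad\|B^T\theta(t)\|_\infty\le\alpha,\qquad\operatorname{osc}x(t)\le R-1.$$

*Then the reduced solution with the same initial state exists on $[0,t_1)$, and*

$$|X(t)-\tilde X(t)|\le C_1\varepsilon e^{-\mu t}.$$

**Proof.** The constants $C_1$ and $c_1>0$ below depend only on the listed data. By (19) and (21), as long as $\operatorname{osc}\tilde x\le R$, both trajectories solve the closed loop with power map $\hat P$, up to disturbances bounded by $C_1\varepsilon|X|$ and $C_1\varepsilon|\tilde X|$ respectively.

Let $\hat U$ be the potential of $\hat P$. By (18), both $\hat U(x)$ and $x^T\hat P(x)$ are comparable to $|\Pi x|^2$. Without disturbance, the function

$$W_0=\tfrac12\omega^TM\omega+\hat U(x)+\tfrac12|\zeta|^2$$

satisfies $\dot W_0=-\omega^TA\omega-\zeta^TL_C\zeta$. We add the usual cross terms

$$W_1=(\Pi x)^TM\omega,\qquad W_2=-(\mathbf1^T\zeta)(\mathbf1^TM\omega).$$

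Using $\mathbf1^T\hat P=0$ and Young's inequality, we find

$$\dot W_1\le-c_1|\Pi x|^2+C_1(|\omega|^2+|\zeta|^2),\qquad\dot W_2\le-c_1(\mathbf1^T\zeta)^2+C_1(|\omega|^2+|\Pi\zeta|^2).$$

Choose $a_2>0$ small, and then $a_1>0$ smaller still. The function $W=W_0+a_1W_1+a_2W_2$ is then comparable to $|X|^2$, and $\dot W\le-c_1|X|^2$. For small $\varepsilon$, this inequality survives the disturbances. Hence

$$|X(t)|+|\tilde X(t)|\le C_1e^{-2\mu t}$$

for some $\mu>0$. The same argument gives this decay rate for the linear closed loop with power map $\hat L(0)x$.

By (18), the difference $D=X-\tilde X$ solves that linear system with a forcing term of size at most $C_1e^{-2\mu t}(|D|+\varepsilon)$. Variation of constants yields

$$|D(t)|\le C_1e^{-2\mu t}\int_0^t\big(|D(t')|+\varepsilon\big)\,dt'.$$

Gronwall's inequality gives $\int_0^t|D|\le C_1\varepsilon$. Thus $|D(t)|\le C_1\varepsilon(1+t)e^{-2\mu t}$, which implies the stated bound. For small $\varepsilon$, this bound prevents $\operatorname{osc}\tilde x$ from reaching $R$, so it holds on all of $[0,t_1)$. ∎

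For $t_1=\infty$, the reduced model therefore reaches exactly the nominal frequency and the optimal dispatch. The eliminated network enters the constants only through its linear Kron reduction $L$.

## VI. Conclusions

At any fixed accuracy, a lossless network with constant voltage magnitudes and fixed constant power loads has a reduced model whose size is nearly linear in the number of generators. The model is valid throughout the secure region determined by $\alpha$ and $R$, and it is port-Hamiltonian. The reason is that the couplings of each order are dominated, up to powers of $\log k$, by the linear Kron reduction.

The constants in our bounds are large, and we have not evaluated the construction numerically. The realization in Proposition 11 uses negative reactances, and we do not know whether positive reactances allow a comparable size. It also remains to determine the best dependence of the size on $\varepsilon$, and to treat line losses and varying voltage magnitudes.
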